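# The Critical Dataset Size for Maximum-Margin Learning of Modular Addition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-layer quadratic networks that maximize the $L_{2,3}$ margin on the full addition table modulo a prime $p$ are known to consist of Fourier features. This article treats training on a random subset of about $n$ entries and shows that the critical dataset size is $p^{3/2+o(1)}$. For $p\log^2p\le n=o(p^{3/2})$, every maximum-margin network misclassifies almost all inputs. For $n\ge p^{3/2}e^{7\sqrt{\log p}}$, every such network classifies almost all inputs correctly, and almost all of its weight lies on nearly sinusoidal neurons. We also determine, up to logarithmic factors, how accurately the margin must be maximized to guarantee generalization: the critical relative accuracy is $\sqrt n/p$.

**Index terms:** grokking, margin maximization, Fourier features, dual certificates, sample complexity.

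## 1. Introduction

In the modular addition task, a learner sees $a+b \bmod p$ for some pairs $(a,b)$ and must predict the rest of the table. Neural networks often fit the observed entries long before they generalize, a behavior called grokking [1]. The generalizing networks use Fourier features [2, 3]. Varma et al. [4] proposed that there is a *critical dataset size*, at which generalizing becomes cheaper in parameter norm than memorizing.

Morwani et al. [5] gave a rigorous explanation of the Fourier features: they are forced by $L_{2,3}$ margin maximization in two-layer quadratic networks. Their theorem concerns the full table, so it leaves open whether this learner generalizes and how much data it needs.

This article answers both questions. The test error of the maximum-margin network falls from $1-o(1)$ to $o(1)$ at $n=p^{3/2+o(1)}$, and approximate Fourier features appear at the same point.

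*Related work and contributions:* The closest generalization result is due to Mohamadi et al. [6]. They show that permutation-equivariant kernel methods need a constant fraction of the table, while $\tilde O(p^{5/3})$ samples suffice for quadratic networks with a large $\ell_\infty$-normalized margin. Tian [7] shows that $O(p\log p)$ samples preserve the local maxima of a single-neuron energy, and He et al. [8] study training dynamics. These works concern other norms or objectives. To our knowledge, neither side of the threshold was known for the learner of [5]. We also show that a margin within any fixed factor of the optimum does not guarantee generalization when $n=o(p^2)$. Glasgow et al. [9] found a related separation between large and maximal margins on other tasks.

The proof builds a dual certificate, as in sparse recovery [10] and tensor completion [11]. The certificate is essentially a fractional triangle decomposition. Such decompositions are studied for binomial random graphs in [12, 13]. We need dependent edges and stability under changes of the sample, so we give a separate construction, using local spectral estimates in the manner of Garland [14]. We also use a dyadic argument of Kahn–Szemerédi type [15] and Maurey's sampling method, as in the margin bounds of [16].

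*Notation:* Let $G=\mathbb Z_p$ and $\chi_\xi(a)=e^{2\pi i\xi a/p}$. Uniform averages are written $\operatorname{avg}$. For a function on $G$, $\|u\|^2=\operatorname{avg}_a|u(a)|^2$. The norms $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ and the pairing $\langle\cdot,\cdot\rangle$ are unnormalized. The letter $C$ denotes an absolute constant that may change between occurrences. The prime $p$ is large, and "with high probability" means with probability tending to one as $p\to\infty$.

## 2. Network Model and Problem Statement

The training set $\Omega\subseteq G^2$ contains each pair independently with probability $q=n/p^2$. The label of $(a,b)$ is $a+b$.

A neuron is a triple $\theta=(u,v,w)$ of real functions on $G$. Its output for class $c$ and its size are given by
$$
\phi_\theta(a,b,c)=(u(a)+v(b))^2w(c),\qquad |\theta|^2=\tfrac13\left(\|u\|^2+\|v\|^2+\|w\|^2\right).
$$
A network is a finite list of neurons whose outputs are added. By homogeneity, we write it as
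$$
f=\sum_jm_j\phi_{\theta_j},\qquad |\theta_j|=1,\quad m_j>0 .
$$
Its *cost* is $R=\sum_jm_j$. Up to the factor $(3p)^{3/2}$, this is the sum of the cubed Euclidean norms of the original neurons, that is, the cubed $L_{2,3}$ norm of [5].

The margin at $(a,b)$ and the normalized training margin are
$$
\operatorname{mar}_f(a,b)=f(a,b,a+b)-\max_{c\ne a+b}f(a,b,c),\qquad \gamma=\frac1R\min_{x\in\Omega}\operatorname{mar}_f(x).
$$
Let $\gamma^*$ be the maximum of $\gamma$ over all networks. By compactness and Carathéodory's theorem, it is attained with at most $p^3+1$ neurons. A network is *$\varepsilon$-optimal* if $\gamma\ge(1-\varepsilon)\gamma^*$. We want to determine the test error of such networks,
$$
\operatorname{err}(f)=p^{-2}\,\left|\{x\in G^2:\operatorname{mar}_f(x)\le0\}\right|.
$$

## 3. Generalization Guarantees

### 3.1 Preliminaries: Fourier Neurons

Let $\mathcal F$ be the set of neurons
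$$
u(a)=\sqrt2\cos\left(\tfrac{2\pi\xi a}p+\alpha_1\right),\quad v(b)=\sqrt2\cos\left(\tfrac{2\pi\xi b}p+\alpha_2\right),\quad w(c)=\sqrt2\cos\left(\tfrac{2\pi\xi c}p+\alpha_1+\alpha_2\right),
$$
with $\xi\neq0$ and arbitrary phases. Each has size one. Averaging $\phi_\theta$ over $\alpha_1,\alpha_2\in\{0,2\pi/3,4\pi/3\}$ gives $\sqrt2\cos(2\pi\xi(a+b-c)/p)$. Averaging further over $1\le\xi\le(p-1)/2$ gives, as in [3, 5], a network $f_{\mathcal F}$ of cost one with margin $\sqrt2\,p/(p-1)$ at every input. Hence $\gamma^*\ge\sqrt2$.

We measure the distance from Fourier structure by
$$
d(\theta)=\min_{\theta^0\in\mathcal F}|\theta-\theta^0|,\qquad S=\frac1R\sum_jm_j\,d(\theta_j)^2 .
$$

### 3.2 Main Result: The Critical Dataset Size

Put $\Lambda=e^{\sqrt{\log p}}=p^{o(1)}$.

**Theorem 3.1.** *There are absolute constants $C,c_1>0$ such that the following statements hold with high probability.*

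**(a)** *Let $p\log^2p\le n=o(p^{3/2})$. Then $\operatorname{err}(f)=1-o(1)$ uniformly over all $\frac12$-optimal networks. Moreover, every neuron of every maximum-margin network has $d(\theta_j)\ge c_1$.*

**(b)** *Let $p^{3/2}\Lambda^7\le n\le p^2$. For all $\varepsilon\in[0,\frac14]$, every $\varepsilon$-optimal network satisfies*
$$
S\le C\left(\varepsilon+\Lambda^4\sqrt{p/n}\right),\qquad 
\operatorname{err}(f)\le C\log p\left(\frac{\varepsilon p}{\sqrt n}+\frac{\Lambda^4p^{3/2}}n\right)^{1/2}.
$$

**(c)** *In the range of (b), some $(4\sqrt n/p)$-optimal network misclassifies every pair outside $\Omega$.*

Section 5 contains the proof.

*Remark 3.1.* Let $n=p^\alpha$. The test error of every maximum-margin network tends to one for $1<\alpha<3/2$ and to zero for $3/2<\alpha\le2$. In the second range, accuracy $\varepsilon=o(\sqrt n/(p\log^2p))$ guarantees generalization, while accuracy $4\sqrt n/p$ allows failure on all unseen pairs.

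*Remark 3.2.* Fix a width of at least $p^3+1$ and minimize the cross-entropy loss plus a multiple of $R$. By [17, Thm. 4.1], the normalized margin of the global minimizers tends to $\gamma^*$ as the penalty tends to zero. Parts (a) and (b) therefore give their test error for all sufficiently small penalties.

*Remark 3.3.* The proof of (b) uses only $\gamma\ge(1-\varepsilon)\sqrt2$. It thus also covers margin maximization at any fixed width of at least $9(p-1)/2$.

### 3.3 Comparison with Table Lookup

Two examples explain the scales in the theorem. Assume that every row and column of the table contains at most $2pq$ training pairs, and at least one.

*Example 3.1 (memorization).* Define
$$
h_1(a,b,c)=\mathbf 1[(a,c-a)\in\Omega],\qquad h_2(a,b,c)=\mathbf 1[(c-b,b)\in\Omega].
$$
These record whether label $c$ was observed in row $a$ or in column $b$. To realize $h_1$, use one neuron per row. Take $v=0$, $u$ supported on that row, and $w$ proportional to the indicator of its observed labels. Scaling so that $\|u\|=\|w\|$ gives total cost at most $\sqrt{2q}$. The same holds for $h_2$.

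On a training pair $(a,b)$, the network $h_1+h_2$ gives the true class the score 2. A wrong class $c$ scores at most 1 unless the three points
$$
\pi_1=(a,b),\qquad\pi_2=(a,c-a),\qquad\pi_3=(c-b,b) \tag{1}
$$
all lie in $\Omega$. Call such a triple $(a,b,c)$, with $c\ne a+b$, a *corner*, and let $\mathcal C$ be the set of corners.

Let $e_a$ denote the indicator of $a$. The neurons $(e_a,e_b,e_c)$ and $(e_a,-e_b,-e_c)$ together output four times the indicator of $(a,b,c)$. So one score can be raised by 1 at cost less than $p^{-3/2}$. Raise the true score of every training pair that has a tie. The result has training margin at least 1 and cost
$$
R\le3\sqrt q+|\mathcal C|\,p^{-3/2}. \tag{2}
$$
Since $\mathbb E|\mathcal C|\le p^3q^3$, this is much cheaper than $f_{\mathcal F}$ when $n=o(p^{3/2})$.

*Example 3.2 (a small harmful perturbation).* The network $f_{\mathcal F}+2h_1$ has cost at most $1+3\sqrt q$. On $\Omega$, the function $h_1$ is maximal at the true class, so the margin is still at least $\sqrt2$. Off $\Omega$, $h_1$ is 0 at the true class and 1 at some wrong class. Since $2>\sqrt2\,p/(p-1)$, every unseen pair is misclassified.

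## 4. Conclusions

For $L_{2,3}$ maximum-margin quadratic networks, both generalization and approximate Fourier structure begin at $p^{3/2+o(1)}$ samples. Above this size, the accuracy of margin maximization needed to guarantee generalization is $\sqrt n/p$, up to logarithms. The results concern optimizers and near-optimizers, and give no bound on training time. The window between $p^{3/2}$ and $p^{3/2}\Lambda^7$ remains open.

## 5. Appendix

We state three intermediate theorems, prove them in Sections 5.1–5.5, and combine them in Section 5.6. Put
$$
\Delta=pq=\frac np,\qquad D=pq^2=\frac{n^2}{p^3},\qquad\beta=\frac{\Lambda^4}{\sqrt\Delta}.
$$
Throughout, $\Delta\ge\log^2p$.

**Theorem 5.1.** *There is an absolute $c_2>0$ such that, if $D\ge\Lambda^{14}$, then with high probability every network with $\gamma\ge 0$ satisfies $\gamma\le\sqrt2+C\beta-c_2S$.*

**Theorem 5.2.** *With high probability, every network with $\gamma\ge1$ satisfies*
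$$
\operatorname{err}(f)\le C\log p\,\left(S/\sqrt q\right)^{1/2}+C\log^2p/\Delta .
$$

**Theorem 5.3.** *Let $D\le1$, and let $R_p=o(\sqrt D)$ be a positive deterministic sequence. With high probability, $\operatorname{err}(f)=1-o(1)$ uniformly over all networks of cost at most $R_p$ with $\operatorname{mar}_f\ge1$ on $\Omega$.*

### 5.1 Regularity of the Sample

A *line* of $G^2$ is a row, a column, or a diagonal $\{a+b=\text{const}\}$. Let $T(a,b,c)=\mathbf 1[c=a+b]$, and let $T_\Omega$ be its restriction to $(a,b)\in\Omega$. Let $M_1,M_2,M_3$ be the marginals of $T_\Omega$ on $(a,b)$, $(a,c)$ and $(b,c)$. Each is a $p\times p$ matrix of independent Bernoulli$(q)$ entries. Write $J$ for an all-ones matrix.

Using the maps (1), define $A_i:\mathbb R^{\mathcal C}\to\mathbb R^\Omega$ by
$$
(A_i\lambda)(x)=\sum_{\tau\in\mathcal C:\,\pi_i(\tau)=x}\lambda(\tau).
$$
The points $\pi_1,\pi_2$ share a row, $\pi_1,\pi_3$ share a column, and $\pi_2,\pi_3$ share a diagonal. For $i\ne k$, let $P_{ik}$ be the orthogonal projection on $\mathbb R^\Omega$ that averages within lines of the shared type. Put $P_{ii}=I$.

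**Lemma 5.1.** *Let $\sigma=C\sqrt{\log p/\Delta}$ and $\sigma'=C'\sqrt{\log p/D}$, for suitable absolute constants $C\le C'$. With high probability, the following event $\mathcal G$ holds.*

1. *Every line contains between $(1-\sigma)\Delta$ and $(1+\sigma)\Delta$ points of $\Omega$.*
2. *$\|M_i-qJ\|_{\rm op}\le\sigma\Delta$ for each $i$.*
3. *For $1\le s\le s'\le p$, every $s\times s'$ or $s'\times s$ submatrix of $M_i$ has at most $2qss'+Ch(s)s'$ ones. Here $h(s)=1$ if $qs\le p^{-1/4}$, and $h(s)=\log p$ otherwise.*
4. *$|\langle T_\Omega-qT,u\otimes v\otimes w\rangle|\le\sigma n$ for all $u,v,w\in[-1,1]^G$.*
5. *If $D\ge\log^2 p$, then $\|A_iA_k^{\mathsf T}/D-P_{ik}\|_{\rm op}\le\sigma'$ for all $i,k$.*

*Proof.* We use the following consequence of the matrix Bernstein inequality [18]. Suppose a $k\times k$ matrix, $k\le p$, has independent centered entries bounded by 1 and of variance at most $q$. Then its norm is at most $C(\sqrt{kq\log p}+\log p)$ with probability at least $1-p^{-3}$.

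This gives item 2. Item 1 follows from the Chernoff bound.

For item 3, take a union bound over at most $p^{2s'}$ submatrices of each shape. A binomial variable $X$ of mean $\mu$ satisfies $\mathbb P(X\ge k)\le(e\mu/k)^k$ and $\mathbb P(X\ge2\mu+k)\le e^{-k/3}$. Use the first bound when $qs\le p^{-1/4}$ and the second otherwise.

For item 4, it suffices to consider the $2^{3p}$ triples of sign vectors. Bernstein's inequality gives the bound $C\sqrt{np}\le\sigma n$.

For item 5, $A_iA_i^{\mathsf T}$ is diagonal. Given $x\in\Omega$, its entry at $x$ is $\operatorname{Bin}(p-1,q^2)$, so the Chernoff bound applies. For $i\ne k$, the matrix $A_iA_k^{\mathsf T}$ has one diagonal block for each line $\ell$ of the shared type. An ordered pair of distinct points of $\ell$, taken as $\pi_i$ and $\pi_k$, determines the third point in (1). That point is off $\ell$, and different ordered pairs give different third points. Conditional on $\Omega\cap\ell$, the block therefore has zero diagonal and independent Bernoulli$(q)$ entries elsewhere. By item 1 and matrix Bernstein, it is within $C\sqrt{D\log p}$ of $qJ$. In turn, $qJ$ is within $\sigma D$ of $D$ times the averaging projection. ∎

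For a vector $u$ with $\|u\|_2=1$, order the coordinates by decreasing magnitude. Let $u^{(i)}$ keep those of ranks $2^i,\dots,2^{i+1}-1$. Comparing each block with the preceding one gives
$$
\sum_i2^i\|u^{(i)}\|_\infty^2\le3. \tag{3}
$$

**Lemma 5.2.** *Assume $\mathcal G$. Let $Z\ge0$ be a function on $G^3$ whose three two-coordinate marginals are at most $2M_i+qJ$, respectively. For Euclidean unit vectors $u,v,w$ and $1\le s\le p$,*
$$
\sum_{\min(2^i,2^j,2^k)\le s}\left\langle Z,|u^{(i)}|\otimes|v^{(j)}|\otimes|w^{(k)}|\right\rangle\le C(q\sqrt s+H),
$$
*where $H=1$ if $q\le p^{-1/2}$, and $H=\log p$ otherwise.*

*Proof.* By symmetry, consider $i\le j\le k$. Put $x_j=2^{j/2}\|v^{(j)}\|_\infty$ and $y_k=2^{k/2}\|w^{(k)}\|_\infty$. Apply item 3 to the marginal on the first two coordinates. The term with indices $(i,j,k)$ is then at most
$$
C\left(q2^{i/2}+h(2^i)2^{-i/2}\right)x_jy_k2^{-(k-j)/2}.
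$$
By (3) and Cauchy–Schwarz, $\sum_{j\le k}x_jy_k2^{-(k-j)/2}\le C$. Now sum over $2^i\le s$. If $q\le p^{-1/2}$, then $h(2^i)=1$ for $2^i\le p^{1/4}$, so $\sum_ih(2^i)2^{-i/2}\le C$. ∎

### 5.2 Proof of Thm. 5.1

Let $Y_0=q(T-1/p)$ and define
$$
L_0(f)=\frac{\langle Y_0,f\rangle}n=\operatorname{avg}_{a,b}f(a,b,a+b)-\operatorname{avg}_{a,b,c}f(a,b,c).
$$
The neurons maximizing this functional were identified in [5]. We need a quantitative version, proved in Section 5.5.

**Lemma 5.3.** *There is an absolute $c_0>0$ such that $L_0(\phi_\theta)\le\sqrt2-c_0d(\theta)^2$ whenever $|\theta|=1$.*

We construct a counterpart of $L_0$ that uses only training inputs. It must nearly vanish on the lookup networks of Example 3.1, so its negative weights are placed on corners. Assume $\mathcal G$, and note that $4\sigma'\le\Lambda^{-6}$.

**Step 1: balancing the corners.** Start from $\lambda\equiv1/D$ on $\mathcal C$, and write $r_i=\mathbf 1-A_i\lambda$. A *sweep* performs the update
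$$
\lambda\leftarrow\lambda+A_k^{\mathsf T}r_k/D
$$
for $k=1,2,3$ in turn, recomputing the residuals each time. Run $t=\lceil\sqrt{\log p}\rceil$ sweeps.

The vectors $A_i\lambda$ and $A_k\lambda$ have the same sum on each line of the shared type. Hence $P_{ik}r_i=P_{ik}r_k$ at all times, and update $k$ acts by
$$
r_i\leftarrow(I-P_{ik})r_i-\left(A_iA_k^{\mathsf T}/D-P_{ik}\right)r_k .
$$
It multiplies $\|r_k\|_2$ by at most $\sigma'$, and increases each other $\|r_i\|_2$ by at most $\sigma'\|r_k\|_2$. A sweep therefore multiplies $\max_i\|r_i\|_2$ by at most $3\sigma'(1+\sigma')^2\le4\sigma'$. Initially this maximum is at most $p$, and $(4\sigma')^t\le p^{-6}$. The final residuals thus satisfy
$$
\|r_i\|_1\le p\|r_i\|_2\le p^{-4}. \tag{4}
$$

By item 5, each point belongs to at most $2D$ corners in each of the three roles. So an update multiplies $\max_i\|r_i\|_\infty$ by at most 3. Initially this maximum is at most $\sigma'$. Consequently, every iterate satisfies
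$$
\|D\lambda-\mathbf 1\|_\infty\le\kappa:=27^t\sigma'=o(1). \tag{5}
$$
In particular, $0\le\lambda\le2/D$.

Extend the final $\lambda$ by zero to $G^3$, and put
$$
Y=T_\Omega-\lambda,\qquad L(f)=\frac{\langle Y,f\rangle}n,\qquad\mathcal E(u,v,w)=\frac{\langle Y-Y_0,u\otimes v\otimes w\rangle}n .
$$

**Step 2: a uniform bound.** We claim that
$$
|\mathcal E(u,v,w)|\le o(1)\,\|u\|\|v\|\|w\|\quad\text{for all }u,v,w. \tag{6}
$$
First let $u,v,w\in[-1,1]^G$. Items 1 and 5, applied to the blocks of $A_1A_2^{\mathsf T}$, give
$$
\sum_{(a,b,c)\in\mathcal C}u(a)v(b)w(c)=q\sum_au(a)\,(M_1v)(a)\,(M_2w)(a)+O(\sigma'Dn).
$$
Item 2 gives $\|M_1v-\Delta(\operatorname{avg}v)\mathbf 1\|_1\le\sigma n$, and likewise for $M_2w$. The right side is therefore
$$
Dn\,(\operatorname{avg}u)(\operatorname{avg}v)(\operatorname{avg}w)+O(\sigma'Dn).
$$
Together with (5), this yields $|\langle\lambda-q/p,u\otimes v\otimes w\rangle|\le C\kappa n$. Adding item 4, we obtain
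$$
|\mathcal E(u,v,w)|\le C\kappa\,\|u\|_\infty\|v\|_\infty\|w\|_\infty. \tag{7}
$$

Now take Euclidean unit vectors, expand them into dyadic blocks, and put $s=\sqrt\kappa\,p$. Lemma 5.2 applies to each of $T_\Omega$, $\lambda$, $qT$ and the constant $q/p$. So the terms with $\min(2^i,2^j,2^k)\le s$ contribute at most $C(q\sqrt s+\log p)/n$ to $|\mathcal E|$. By (3) and (7), the other terms contribute at most $C\kappa s^{-3/2}$. Multiplying by $p^{3/2}$ proves (6) with the factor $C(\kappa^{1/4}+\log p/\sqrt D)$.

**Step 3: a stronger bound at characters.** We claim that with high probability
$$
|\mathcal E(u,\chi_\xi,\chi_\zeta)|\le\beta\|u\|\quad\text{for all }u\text{ and all }\xi,\zeta\ne0, \tag{8}
$$
and likewise with $u$ in either other position. The three cases have the same proof. Define
$$
g(a)=\frac1\Delta\sum_{b,c}(Y-Y_0)(a,b,c)\chi_\xi(b)\chi_\zeta(c).
$$
Since $\mathcal E(u,\chi_\xi,\chi_\zeta)=\operatorname{avg}(ug)$, it suffices to show $\|g\|\le\beta$.

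*Second moment.* The constant $q/p$ contributes zero to $g$. The contribution of $T_\Omega-qT$ to $g(a)$ is a sum of $p$ independent centered terms, with second moment at most $1/\Delta$. Let $g^\lambda$ be the contribution of $\lambda$.

The law of $\Omega$ and the event $\mathcal G$ are invariant under the dilations $x\mapsto kx$, $k\ne0$, and Step 1 commutes with them. So $\mathbb E[\mathbf 1_{\mathcal G}\|g^\lambda\|^2]$ is unchanged when $(\xi,\zeta)$ is replaced by $(k\xi,k\zeta)$. Averaging over $k$ and using Parseval's identity gives
$$
\mathbb E\left[\mathbf 1_{\mathcal G}\|g^\lambda\|^2\right]\le\frac{C}{\Delta^2D^2}\operatorname{avg}_a\sum_{z\in G}\mathbb EN_{a,z}^2,
$$
where $N_{a,z}$ counts the corners $(a,b,c)$ with $\xi b+\zeta c=z$.

There are at most $p$ candidates for these corners, and each $\pi_i$ is injective on them. Each candidate therefore shares a point with at most nine candidates. Hence $\mathbb EN_{a,z}^2\le(pq^3)^2+9pq^3$. The last display is then at most $C(D+\Delta/D)/\Delta^2\le C/\Delta$. By Markov's inequality,
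$$
\mathbb P\left(\mathcal G\text{ holds and }\|g\|\le C/\sqrt\Delta\right)\ge\tfrac12. \tag{9}
$$

*Stability.* Let $\Omega,\Omega'$ both satisfy $\mathcal G$ and differ in $N$ points. At most $6DN$ corners belong to just one of them. By (5), these carry total weight at most $12N$ at every stage.

Let $e$ be the difference of the two iterates, as a function on $G^3$. On a common corner $\tau$, update $k$ subtracts from $e(\tau)$ the quantity $D^{-1}\sum_{\tau':\pi_k(\tau')=\pi_k(\tau)}e(\tau')$. So one update replaces $\|e\|_1$ by at most $3\|e\|_1+12N$, and finally $\|e\|_1\le C27^tN$. Thus $\|g\|$ is Lipschitz on $\mathcal G$ for the Hamming distance, with constant
$$
\ell=\frac{C27^t}{\Delta\sqrt p}.
$$
Extend it to an $\ell$-Lipschitz function on all subsets of $G^2$ by $\Phi(\Omega)=\min_{\Omega'\in\mathcal G}(\|g_{\Omega'}\|+\ell|\Omega\triangle\Omega'|)$.

*Concentration.* For an $\ell$-Lipschitz function of $p^2$ independent Bernoulli$(q)$ variables, the Bernstein form of the bounded differences inequality [19] states
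$$
\mathbb P(|\Phi-\mathbb E\Phi|\ge z)\le2\exp\left(-\frac{z^2}{2n\ell^2+2\ell z/3}\right).
$$
So $|\Phi-\mathbb E\Phi|\le C27^t\sqrt{\log p/\Delta}$ with probability at least $1-p^{-3}$. This event intersects the event in (9), which bounds $\mathbb E\Phi$ by a quantity of the same order. Since $27^t\sqrt{\log p}=o(\Lambda^4)$, a union bound over the at most $3p^2$ cases proves (8).

**Step 4: conclusion.** Let $|\theta|=1$, so that $\|u\|_\infty,\|v\|_\infty,\|w\|_\infty\le\sqrt{3p}$. The $(a,c)$ and $(b,c)$ marginals of $Y_0$ vanish. Those of $Y$ are $r_2$ and $r_3$, up to relabeling. By (4), the terms $u^2w$ and $v^2w$ are negligible, and
$$
L(\phi_\theta)=L_0(\phi_\theta)+2\mathcal E(u,v,w)+O(1/p).
$$
Write $\theta=\theta^0+(\theta-\theta^0)$ with $\theta^0\in\mathcal F$ nearest to $\theta$, and expand $\mathcal E$ into eight terms. Those with at least two factors from $\theta^0$ are $O(\beta)$ by (8). The others are $o(1)\,d(\theta)^2$ by (6). Lemma 5.3 now gives
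$$
L(\phi_\theta)\le\sqrt2+C\beta-\tfrac{c_0}2d(\theta)^2 .
$$
Hence a network of cost one has $L(f)\le\sqrt2+C\beta-c_0S/2$.

On the other hand,
$$
nL(f)=\sum_{(a,b,c)\in\mathcal C}\lambda(a,b,c)\left[f(a,b,a+b)-f(a,b,c)\right]+\sum_{(a,b)\in\Omega}r_1(a,b)f(a,b,a+b).
$$
Since $\lambda\ge0$ and $\|f\|_\infty\le Cp^{3/2}$, (4) and item 1 give $L(f)\ge(1-\sigma)\gamma-C/p$. Comparing the two bounds, and using $\sigma\le\beta=o(1)$, proves the theorem. ∎

### 5.3 Proof of Thm. 5.2

Assume $\mathcal G$ and normalize to $R=1$. Put $y=S/\sqrt q$ and $\rho=\sqrt p\,S=y\sqrt\Delta$. We may assume $y\log^2p\le1$, since otherwise the bound is trivial.

Let $\mu$ be the average of the uniform distributions on $G^2$ and on $\Omega$. By items 1 and 2, its marginals are at most twice the uniform distribution, and
$$
\mu(A\times B)\le C\frac{|A||B|}{p^2}+C\sigma\frac{\sqrt{|A||B|}}p. \tag{10}
$$

**Step 1: short descriptions suffice.** Fix a rule, independent of $\Omega$, that decodes binary strings into functions $\tilde f$ on $G^3$, in the formats used below. For a string of length $\ell\ge p$, let $B=\{x:\operatorname{mar}_{\tilde f}(x)<1/2\}$. If $q|B|\ge8\ell$, the Chernoff bound gives $\mathbb P(|B\cap\Omega|<q|B|/2)\le e^{-\ell}$. Since $\sum_{\ell\ge p}2^\ell e^{-\ell}\to0$, with high probability all these strings satisfy
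$$
|B|/p^2\le(2|B\cap\Omega|+8\ell)/n .
$$
Let $X=\{x:\|f(x,\cdot)-\tilde f(x,\cdot)\|_\infty>1/5\}$. Then $B\cap\Omega\subseteq X$, and $f$ is correct outside $B\cup X$. Therefore
$$
\operatorname{err}(f)\le C\left(\mu(X)+\ell/n\right). \tag{11}
$$

**Step 2: describing the network.** Write $\theta_j=\theta_j^0+d_j(u_j',v_j',w_j')$, where $\theta_j^0\in\mathcal F$, $d_j=d(\theta_j)\le2$ and $|(u_j',v_j',w_j')|=1$. Put $z_j^0=u_j^0(a)+v_j^0(b)$ and $z_j'=u_j'(a)+v_j'(b)$. Then $f=f_1+f_2+f_3+f_4$, where
$$
\begin{aligned}
f_1&=\sum_jm_j(z_j^0)^2w_j(c),& f_2&=\sum_jm_j\left(2d_jz_j^0z_j'+d_j^2(z_j')^2\right)w_j^0(c),\\
f_3&=\sum_jm_jd_j^3\left(u_j'(a)^2+v_j'(b)^2\right)w_j'(c),& f_4&=\sum_jm_jd_j^2Z_j(a,b)\,w_j'(c),
\end{aligned}
$$
and $Z_j=2z_j^0z_j'+2d_ju_j'(a)v_j'(b)$. Let $K=\max(1,\lceil\sqrt{y\Delta}\rceil)$. We approximate each part within $1/20$, for all classes at once, outside a small set of inputs.

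*The part $f_1$.* The Fourier coefficients of $(z_j^0)^2$ on $G^2$ have absolute sum at most 8. Put $K_c=1+\lceil16\sum_jm_j|w_j(c)|\rceil$. Then $f_1(\cdot,\cdot,c)/K_c$ lies in the convex hull of the signed real and imaginary parts of the characters of $G^2$.

Sample from this convex combination. By Hoeffding's inequality and a union bound over $G^2$, some average of $O(K_c^2\log p)$ such functions, multiplied by $K_c$, is within $1/20$ of $f_1(\cdot,\cdot,c)$ everywhere. Jensen's inequality gives $\sum_cK_c^2\le Cp$. So all classes together take $Cp\log^2p$ bits.

*The part $f_2$.* We have $\int\|f_2(x,\cdot)\|_\infty\,d\mu\le C\sum_jm_jd_j\le C\sqrt S$. Replace $f_2$ by zero. The exceptional set has measure at most $C\sqrt S$.

*The part $f_3$.* Write $f_3=g(a,c)+g'(b,c)$. Since $\|w_j'\|_2\le\sqrt{3p}$, we have $\operatorname{avg}_a\|g(a,\cdot)\|_2\le C\rho$. Discard the rows with $\|g(a,\cdot)\|_2>K$, which have measure at most $C\rho/K$. In the other rows, round to the nearest multiple of $1/20$. At most $1600K^2$ entries per row remain nonzero. Treat $g'$ in the same way. This takes $CpK^2\log p$ bits.

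*The part $f_4$.* Assume $S>0$, since otherwise $f_4=0$. Draw an index $I$ with $\mathbb P(I=j)=m_jd_j^2/S$, so that $f_4(x,\cdot)=S\,\mathbb E[Z_I(x)w_I']$. Let $\tilde f_4$ be the empirical version formed from $K^2$ independent draws.

We have $|Z_j|\le6Q_j$, where $Q_j(a,b)=(1+|u_j'(a)|)(1+|v_j'(b)|)$. Use the second moment for draws with $Q_I(x)\le K$, and the triangle inequality for the others:
$$
\begin{aligned}
\mathbb E\|\tilde f_4(x,\cdot)-f_4(x,\cdot)\|_2
&\le C\rho\left(\frac{\sqrt{\mathbb E[Q_I^2\mathbf 1_{Q_I\le K}]}}K+\mathbb E[Q_I\mathbf 1_{Q_I>K}]\right)\\
&\le C\rho\left(\frac1K+\mathbb E\min\left\{\frac{Q_I^2}K,Q_I\right\}\right).
\end{aligned}
$$
For fixed $j$, let $U_i=\{a:2^i\le1+|u_j'(a)|<2^{i+1}\}$, and define $V_k$ from $v_j'$ in the same way. There are $O(\log p)$ nonempty levels, and $\sum_i4^i|U_i|+\sum_k4^k|V_k|\le Cp$. By (10) and Cauchy–Schwarz,
$$
\int\min\left\{\frac{Q_j^2}K,Q_j\right\}d\mu\le C\sum_{i,k}\left(\frac{4^{i+k}|U_i||V_k|}{Kp^2}+\sigma\frac{2^{i+k}\sqrt{|U_i||V_k|}}p\right)\le\frac CK+C\sigma\log p .
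$$
So some realization of $\tilde f_4$ is within $1/40$ of $f_4$ outside a set of measure $C\rho(1/K+\sigma\log p)$. Each sampled term is specified by a frequency and $O(p)$ real parameters of polynomial size. Rounding these to precision $p^{-C}$ adds error at most $1/40$. This takes $CpK^2\log p$ bits.

**Step 3: conclusion.** Substituting in (11) gives
$$
\operatorname{err}(f)\le C\left(\sqrt S+\frac\rho K+\rho\sigma\log p+\frac{K^2\log p+\log^2p}\Delta\right)\le C\left(\sqrt y+y\log^{3/2}p+\frac{\log^2p}\Delta\right).
$$
Since $y\log^2p\le1$, the theorem follows. ∎

### 5.4 Proof of Thm. 5.3

Assume $\mathcal G$. Subtract from each $w_j$ its mean. This preserves all margins and leaves $|\theta_j|\le1$. The scores at each input now sum to zero, so $f(a,b,a+b)\ge1-1/p$ on $\Omega$.

Write $f=g(a,c)+g'(b,c)+F(a,b,c)$, where
$$
g=\sum_jm_j\,u_j^2\otimes w_j,\qquad g'=\sum_jm_j\,v_j^2\otimes w_j,\qquad F=2\sum_jm_j\,u_j\otimes v_j\otimes w_j .
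$$
For a uniform input, $a$, $b$ and $a+b$ are pairwise independent. Cauchy–Schwarz therefore gives
$$
\operatorname{avg}_{a,b}|f(a,b,a+b)|\le CR_p=o(1). \tag{12}
$$

Since $q\le p^{-1/2}$, Lemma 5.2 with $Z=T_\Omega$ and $s=p$ gives
$$
\sum_{(a,b)\in\Omega}|F(a,b,a+b)|\le Cp^{3/2}R_p=o(n).
$$
Call a training pair *row-marked* if $g(a,a+b)\ge1/3$, and *column-marked* if $g'(b,a+b)\ge1/3$. The last bound shows that all but $o(n)$ training pairs are marked in at least one way.

Put $\eta=\sqrt{R_p}$. Let $A$ be the set of rows with fewer than $\eta\Delta$ row-marked pairs. Let $B$ be the set of columns with fewer than $\eta\Delta$ column-marked pairs. Then $|\Omega\cap(A\times B)|\le2\eta n+o(n)$. By item 2, $|A||B|=o(p^2)$. By symmetry, assume $|A|\le|B|$, so that $|A|=o(p)$.

Draw $a$ uniformly outside $A$, and let $c$ be the label of a uniformly chosen row-marked pair in row $a$. Draw $b$ uniformly and independently of $(a,c)$. Each label occurs at most $2\Delta$ times in $\Omega$, so the law of $c$ is at most $C/\eta$ times the uniform law. By Cauchy–Schwarz,
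$$
\mathbb E|g'(b,c)|+\mathbb E|F(a,b,c)|\le CR_p/\sqrt\eta=o(1).
$$
Since $g(a,c)\ge1/3$, we have $f(a,b,c)\ge1/4$ with probability $1-o(1)$. By (12), $f(a,b,a+b)\le1/8$ with probability $1-o(1)$. Thus almost every input has a wrong class that strictly outscores the true one. All the estimates are uniform in the network. ∎

### 5.5 Proof of Lemma 5.3

For $1\le\xi\le(p-1)/2$, put $U_\xi=\sqrt2\operatorname{avg}(u\overline{\chi_\xi})$, and define $V_\xi,W_\xi$ similarly. The terms $u^2w$ and $v^2w$ cancel in $L_0$, and Fourier expansion gives
$$
L_0(\phi_\theta)=\sqrt2\sum_\xi\operatorname{Re}\left(U_\xi V_\xi\overline{W_\xi}\right).
$$
Let $t_\xi=(|U_\xi|^2+|V_\xi|^2+|W_\xi|^2)/3$, so that $\sum_\xi t_\xi\le1$. Choose $\xi$ with the largest value $t=t_\xi$. Every other frequency has $t_\zeta\le1/2$. By the AM–GM inequality, the other frequencies contribute at most $\sum_{\zeta\ne\xi}t_\zeta^{3/2}\le(1-t)/\sqrt2$ to the sum.

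Write
$$
(U_\xi,V_\xi,W_\xi)=\sqrt t\left(r_1e^{i\alpha_1},\,r_2e^{i\alpha_2},\,r_3e^{i(\alpha_1+\alpha_2+\psi)}\right),
$$
with $r_k\ge0$, $\sum r_k^2=3$ and $|\psi|\le\pi$. Put $s=\psi^2+\sum(r_k-1)^2\le\pi^2+3$. We have
$$
r_1r_2r_3\le e^{\sum(r_k-1)}=e^{-\frac12\sum(r_k-1)^2},\qquad\cos\psi\le e^{-\psi^2/2}.
$$
So frequency $\xi$ contributes at most $te^{-s/2}$. Since $s$ is bounded, it follows that
$$
\sqrt2-L_0(\phi_\theta)\ge(1-t+ts)/C .
$$
The Fourier neuron $\theta^0$ with parameters $(\xi,\alpha_1,\alpha_2)$ satisfies
$$
|\theta-\theta^0|^2\le(1-t)+2(1-\sqrt t)^2+2ts\le3(1-t+ts).
$$
Combining the last two displays proves the lemma. ∎

### 5.6 Combining Thms. 5.1–5.3

*Part (a).* Here $D\to0$. Since $\mathbb E|\mathcal C|\le nD$, Markov's inequality gives $|\mathcal C|\le n\sqrt D$ with high probability. By (2),
$$
1/\gamma^*\le3\sqrt q+D=\left(3/\sqrt\Delta+\sqrt D\right)\sqrt D=o(\sqrt D).
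$$
A $\frac12$-optimal network, rescaled to have training margin one, therefore has cost at most $R_p=6\sqrt q+2D=o(\sqrt D)$. Theorem 5.3 gives the claim on the test error.

For the claim on the neurons, take a maximum-margin network of cost one. Suppose it contains a term $m\phi_\theta$ with $\theta=\theta^0+d\,(u',v',w')$, where $\theta^0\in\mathcal F$ and $d=d(\theta)<c_1$. With $z^0,z'$ as in Section 5.3 and $z=z^0+dz'$,
$$
\phi_\theta-\phi_{\theta^0}=d\,z^2w'+\frac d4\left[(z'+z+z^0)^2-(z'-z-z^0)^2\right]w^0 .
$$
The right side is a network of cost at most $Cd$, which is at most $1/2$ for a suitable $c_1$. Replace $m\phi_\theta$ by $m(\phi_\theta-\phi_{\theta^0})$. The cost becomes at most $1-m/2$. Since $\|\phi_{\theta^0}\|_\infty<12$, the training margin is still at least $\gamma^*-24m$. This contradicts optimality once $\gamma^*>48$, and we have shown that $\gamma^*\to\infty$.

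*Part (b).* Here $D\ge\Lambda^{14}$, and an $\varepsilon$-optimal network has $\gamma\ge(1-\varepsilon)\sqrt2\ge1$. Theorem 5.1 gives $S\le C(\varepsilon+\beta)$, which is the first claim. It follows that
$$
\frac S{\sqrt q}\le C\left(\frac{\varepsilon p}{\sqrt n}+\frac{\Lambda^4p^{3/2}}n\right).
$$
Theorem 5.2 gives the second claim, since the term $\log^2p/\Delta$ is of smaller order than the stated bound.

*Part (c).* Theorem 5.1 gives $\gamma^*\le\sqrt2+C\beta$, and $\beta/\sqrt q=\Lambda^4/\sqrt D\to0$. The network of Example 3.2 has $\gamma\ge\sqrt2/(1+3\sqrt q)$. It is therefore $4\sqrt q$-optimal, and it misclassifies every pair outside $\Omega$. ∎
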